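# A Short Proof That Degeneracy Precludes Superlinear Convergence of Standard Interior-Point Algorithms for Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Wright showed that interior-point algorithms in their standard framework cannot converge superlinearly on a monotone linear complementarity problem that has no strictly complementary solution. We give a short proof that uses no error bound: we double one step of the algorithm and apply monotonicity once. When the complementarity gap tends to zero, the proof also gives an explicit lower bound on the linear rate.

## 1 Introduction

Given $q\in\mathbb{R}^n$ and a positive semidefinite, possibly nonsymmetric, matrix $M\in\mathbb{R}^{n\times n}$, the monotone linear complementarity problem (LCP) asks for vectors $x$ and $y$ with

$$y=Mx+q,\qquad x\ge 0,\qquad y\ge 0,\qquad x^Ty=0. \tag{1}$$

Let $\mathcal S$ be the set of solutions, and put

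$$J=\{i \mid x_i^*=y_i^*=0 \text{ for every } (x^*,y^*)\in\mathcal S\}. \tag{2}$$

A solvable problem is called *degenerate* if $J\neq\emptyset$. Equivalently, no solution is strictly complementary.

Ye and Anstreicher [9] showed by an example that degeneracy can prevent superlinear convergence. Monteiro and Wright [6, Theorem 2.6] proved that it always does so for the algorithms in their standard framework, which we recall below. Their proof is the only one of the general statement that we know. It rests on the error bound of Mangasarian and Shiau [4], from which they deduce that the components indexed by $J$ have the order of the square root of the complementarity gap. The superlinear methods of Mizuno [5] and Sturm [8] for degenerate problems take steps outside this framework.

In Section 2 we prove the theorem of Monteiro and Wright, with no added hypothesis, using only convergent subsequences and the inequality $d^TMd\ge0$. The idea is to examine the point $2(x^{k+1},y^{k+1})-(x^k,y^k)$. If step $k$ reduces the gap by a large factor, the Newton equation makes every complementarity product at this point negative and comparable in size to the gap. Monotonicity forbids this at the indices in $J$. Doubling the Newton step is a classical remedy for a double root, and Oberlin and Wright [7] use overrelaxed steps to accelerate Newton's method at singular solutions of complementarity problems. Here the doubled step serves only as a test point.

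Section 3, which is not needed for the main theorem, applies the same device when the centering parameters tend to zero. It gives a direct proof of the rate formula in [6, Theorem 4.1]. The factor $1/4$ in that formula was studied further by El-Bakry, Tapia, and Zhang [1].

Our notation follows [6]. Superscripts on vectors count iterations, and subscripts select components. Products and quotients of vectors are componentwise, $e=(1,\dots,1)^T$, and $\|\cdot\|$ is the Euclidean norm. For iterates $(x^k,y^k)$ we write
$$\mu_k=(x^k)^Ty^k/n,\qquad r^k=y^k-Mx^k-q.$$
A scalar or vector is $O(\mu_k)$ if its quotient by $\mu_k$ is bounded, and $o(\mu_k)$ if that quotient tends to zero.

## 2 Infeasible Algorithms: A Lower Bound on the Rate

For the rest of the paper, $\{(x^k,y^k)\}$ is an infinite sequence with the following properties, where $C_b>0$, $\bar\gamma\in(0,1)$, and $C_r\ge0$ are constants.

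(a) The iterates are positive and bounded:
$$(x^k,y^k)>0,\qquad \|(x^k,y^k)\|_\infty\le C_b. \tag{3}$$

(b) They stay in a neighborhood of the central path:
$$x_i^ky_i^k\ge\bar\gamma\mu_k,\qquad i=1,\dots,n. \tag{4}$$

(c) For some $\alpha_k\in(0,1]$ and $\sigma_k\in[0,1]$, we have $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha_k(\Delta x^k,\Delta y^k)$, where
$$M\Delta x^k-\Delta y^k=r^k,\qquad y^k\Delta x^k+x^k\Delta y^k=-x^ky^k+\sigma_k\mu_ke. \tag{5}$$

(d) The residual is controlled by the gap:
$$\|r^k\|\le C_r\mu_k. \tag{6}$$

This is the standard framework of [6], except that we omit its lower bound on $\|r^k\|/\mu_k$. Three consequences are immediate: $x_i^ky_i^k\le n\mu_k$; the sequence $\{\mu_k\}$ is bounded; and along a subsequence with $\mu_k\to0$, every limit point of the iterates lies in $\mathcal S$.

The only use of monotonicity in this section is in the following lemma. Its vectors may have components of either sign.

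**Lemma 2.1** *Suppose that, along a subsequence, $\mu_k\to0$ and $(u^k,v^k)\to(\bar u,\bar v)\in\mathbb{R}^n\times\mathbb{R}^n$, with*
$$v^k-Mu^k-q=O(\mu_k),\qquad u^kv^k=O(\mu_k). \tag{7}$$
*Let $I=\{i\mid \bar u_i=\bar v_i=0\}$. Then, along this subsequence,*
$$\liminf\ \frac1{\mu_k}\sum_{i\in I}u_i^kv_i^k\ \ge\ 0. \tag{8}$$

*Proof.* By (7), $\bar v=M\bar u+q$, and so $v^k-\bar v=M(u^k-\bar u)+O(\mu_k)$. Since $u^k-\bar u\to0$,
$$\sum_{i=1}^n(u_i^k-\bar u_i)(v_i^k-\bar v_i)=(u^k-\bar u)^TM(u^k-\bar u)+o(\mu_k). \tag{9}$$
If $\bar u_i\ne0$, then (7) gives $v_i^k=O(\mu_k)$. Hence $\bar v_i=0$, and the $i$-th term on the left is $o(\mu_k)$. The same holds, by symmetry, if $\bar v_i\neq0$. The remaining terms are the products $u_i^kv_i^k$ with $i\in I$. Since the quadratic form on the right is nonnegative, (8) follows. ∎

We can now prove the main result. Its first assertion is [6, Theorem 2.6].

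**Theorem 2.2** *Assume (a)–(d) and $J\ne\emptyset$. Then there is $\epsilon>0$ such that $\mu_{k+1}/\mu_k\ge\epsilon$ for all large $k$. If in addition $\mu_k\to0$, then*
$$\liminf_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}\ \ge\ \frac{\bar\gamma\,|J|}{4n}. \tag{10}$$

*Proof.* Let $\lambda$ be the left side of (10). We have $\lambda\le1$ because $\{\mu_k\}$ is bounded. It suffices to prove (10) assuming that either $\lambda=0$ or $\mu_k\to0$, since (10) then rules out $\lambda=0$.

Pass to a subsequence along which $\mu_{k+1}/\mu_k\to\lambda$ and both $(x^k,y^k)$ and $(x^{k+1},y^{k+1})$ converge. We drop the index $k$ and mark quantities at iteration $k+1$ by a plus sign. Under either assumption $\mu^+\to0$, so the limit of $(x^+,y^+)$ lies in $\mathcal S$.

By (5), $y_ix_i^++x_iy_i^+=(2-\alpha)x_iy_i+\alpha\sigma\mu$. Therefore
$$x_iy_i\ \le\ y_ix_i^++x_iy_i^+\ \le\ (2n+1)\mu,\qquad i=1,\dots,n. \tag{11}$$
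For an index $i\in J$, the middle expression tends to zero, because $x_i^+,y_i^+\to0$ and $(x,y)$ is bounded. By (4) we get $\mu\to0$, so the limit of $(x,y)$ also lies in $\mathcal S$.

Now double the step:
$$(u,v)=2(x^+,y^+)-(x,y).$$
These points converge, and their components indexed by $J$ tend to zero. Moreover,
$$v-Mu-q=2r^+-r,\qquad u_iv_i=4x_i^+y_i^+-2(y_ix_i^++x_iy_i^+)+x_iy_i .$$
Both expressions are $O(\mu)$, by (6), (11), and $\mu^+=O(\mu)$. Thus Lemma 2.1 applies, and its set $I$ contains $J$. By (11) and (4),
$$u_iv_i\ \le\ 4x_i^+y_i^+-x_iy_i\ \le\ 4x_i^+y_i^+-\bar\gamma\mu. \tag{12}$$
Summing over $I$ gives $\sum_{i\in I}u_iv_i\le4n\mu^+-\bar\gamma|J|\mu$. Hence (8) yields $0\le4n\lambda-\bar\gamma|J|$, which is (10). ∎

Multiplying consecutive ratios gives [6, Corollary 2.7].

**Corollary 2.3** *Assume (a)–(d) and $J\ne\emptyset$. Then $\liminf_k\mu_{k+\ell}/\mu_k>0$ for every integer $\ell\ge1$, so $\ell$-step Q-superlinear convergence of the gap is impossible.*

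The number 4 in (10) cannot be replaced by a smaller one. Let $M$ be the identity and $q=0$, so that $|J|=n$. The iterates $x^k=y^k=2^{-k}e$, with $\alpha_k=1$ and $\sigma_k=0$, satisfy (a)–(d) for every $\bar\gamma<1$, and $\mu_{k+1}/\mu_k=1/4$.

## 3 Infeasible Algorithms: Vanishing Centering Parameters

When $\sigma_k\to0$, the ratio of successive gaps can be determined asymptotically. Taking upper limits in the next theorem gives [6, Theorem 4.1], which is stated there for feasible iterates.

**Theorem 3.1** *Assume (a)–(d) and $\sigma_k\to0$. Then*
$$\frac{\mu_{k+1}}{\mu_k}=1-\alpha_k+\alpha_k^2\,\frac{(x_J^k)^Ty_J^k}{4\,(x^k)^Ty^k}+o(1). \tag{13}$$

Before proving it, we describe the limiting behavior of the search direction. We again drop the index $k$, and we set
$$p=\Delta x/x,\qquad s=\Delta y/y,\qquad w=xy/\mu .$$
By (4) and (5),
$$\bar\gamma\le w_i\le n,\qquad p_i+s_i=\sigma/w_i-1,\qquad \Delta x_i\Delta y_i=\mu w_ip_is_i. \tag{14}$$

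**Lemma 3.2** *Assume (a)–(d), $\sigma_k\to0$, and $\mu_k\to0$. Then $p_i\to-\frac12$ and $s_i\to-\frac12$ for $i\in J$, while $p_is_i\to0$ for $i\notin J$.*

*Proof.* We first bound $p$ and $s$. By (5), monotonicity, (3), and (6),
$$\sum_iw_ip_is_i=\frac{\Delta x^T\Delta y}{\mu}\ \ge\ -\frac{\Delta x^Tr}{\mu}\ \ge\ -C_bC_r\|p\|.$$
With (14), this gives
$$\bar\gamma\|p\|^2\le\sum_iw_ip_i^2=p^T(\sigma e-w)-\sum_iw_ip_is_i\le\big(\|\sigma e-w\|+C_bC_r\big)\|p\|.$$
So $p$ is bounded, and by (14) so is $s$.

It therefore suffices to prove the claims along any subsequence on which $(x,y,p,s,w)$ has a limit $(x^*,y^*,\bar p,\bar s,\bar w)$. We have $(x^*,y^*)\in\mathcal S$, $\bar w>0$, and $\bar p+\bar s=-e$. Let $I=\{i\mid x_i^*=y_i^*=0\}$.

*Indices outside $I$.* The direction $(\Delta x,\Delta y)$ tends to $(a,b)=(x^*\bar p,\,y^*\bar s)$. By (5), $b=Ma$. Since $x^*y^*=0$, we have $a^Tb=a^Ty^*=b^Tx^*=0$. In particular $a^T(M+M^T)a=0$. As $M+M^T$ is symmetric and positive semidefinite, it follows that $M^Ta=-Ma=-b$.

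By (5), $y+\Delta y-y^*=M(x+\Delta x-x^*)$. Multiplying by $a^T$, we obtain
$$a^T(y+\Delta y)+b^T(x+\Delta x)=0. \tag{15}$$
If $x_i^*=0$, then $a_i=0$. If $x_i^*>0$, then
$$\frac{a_i(y_i+\Delta y_i)}{\mu}=\frac{x_i^*}{x_i}\,\bar p_i\,w_i(1+s_i)\ \to\ -\bar w_i\bar p_i^{\,2}.$$
The terms involving $b$ are handled symmetrically. Dividing (15) by $\mu$ and passing to the limit gives
$$\sum_{i:\,x_i^*>0}\bar w_i\bar p_i^{\,2}+\sum_{i:\,y_i^*>0}\bar w_i\bar s_i^{\,2}=0.$$
Hence $a=b=0$, and $\bar p_i\bar s_i=0$ for $i\notin I$.

*Indices in $I$.* Since $a=b=0$, the points $(u,v)=(x,y)+2(\Delta x,\Delta y)$ tend to $(x^*,y^*)$. They satisfy $v-Mu-q=-r$ and
$$u_iv_i/\mu=w_i(1+2p_i)(1+2s_i)\ \to\ -\bar w_i(1+2\bar p_i)^2 .$$
Lemma 2.1 now forces $\bar p_i=\bar s_i=-\frac12$ for $i\in I$.

*The equality $I=J$.* Clearly $J\subseteq I$. For the converse we use the argument of Güler and Ye [2]. For any $(\tilde x,\tilde y)\in\mathcal S$, monotonicity gives $(x-\tilde x)^T(y-\tilde y)\ge(x-\tilde x)^Tr$. Together with (4), this yields
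$$\bar\gamma\mu\sum_i\Big(\frac{\tilde x_i}{x_i}+\frac{\tilde y_i}{y_i}\Big)\le\tilde x^Ty+\tilde y^Tx\le n\mu-(x-\tilde x)^Tr=O(\mu).$$
For $i\in I$ we have $x_i,y_i\to0$, and so $\tilde x_i=\tilde y_i=0$. Thus $I\subseteq J$. ∎

*Proof of Theorem 3.1.* From (5),
$$\frac{\mu^+}{\mu}=1-\alpha+\alpha\sigma+\alpha^2\,\frac{\Delta x^T\Delta y}{x^Ty}. \tag{16}$$
If $\mu_k\to0$, then Lemma 3.2 and (14) give $\Delta x^T\Delta y=\frac14x_J^Ty_J+o(\mu)$, and (13) follows.

Suppose instead that $\mu_k\not\to0$. Once $\sigma\le\min(\bar\gamma,1/4)$, relation (14) gives $p_is_i\le(p_i+s_i)^2/4\le1/4$, and then (16) gives $\mu^+/\mu\le1-\alpha/2$. So $\mu_k$ eventually decreases, and its limit is positive. Consequently $\mu^+/\mu\to1$ and $\alpha\to0$, and both sides of (13) tend to 1. ∎

We close by noting that Theorem 2.2 needs less than monotonicity. For $\kappa\ge0$, put $\phi(t)=t+4\kappa\max(t,0)$. The class $P_*(\kappa)$ of Kojima, Megiddo, Noma, and Yoshise [3] consists of the matrices with $\sum_i\phi(d_i(Md)_i)\ge0$ for all $d$.

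Let $M$ be such a matrix and take $d=u^k-\bar u$. The proof of Lemma 2.1 shows that $d_i(Md)_i$ equals $u_i^kv_i^k+o(\mu_k)$ for $i\in I$, and is $o(\mu_k)$ otherwise. Since $\phi$ is Lipschitz and $\phi(0)=0$, inequality (8) holds with $\phi(u_i^kv_i^k)$ in place of $u_i^kv_i^k$. By (12), $\phi(u_iv_i)\le4(1+4\kappa)x_i^+y_i^+-\bar\gamma\mu$. Hence Theorem 2.2 remains true for $M\in P_*(\kappa)$, with the right side of (10) divided by $1+4\kappa$.
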